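# Throughput Optimal VIP Algorithms for Adaptive Scaling with Bounded Memory in Named Data Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled Virtual Interest Packet (VIP) algorithm of Lai, Qiu, Bian, Cui and Yeh represents interest suppression by dividing the input of each VIP queue by a constant. Its throughput optimality theorem depends on this assumption. We allow any continuous scaling law in which earlier inputs change the total admitted over a later interval by at most $m$. This includes their moving-average scaling, truncated below at one, and the collapse of requests within a time window.

For independent i.i.d. arrival streams with finitely many values, we determine the stability region of the virtual plane up to its boundary. We give a distributed algorithm that knows neither the arrival distributions nor the slack $\epsilon>0$, and keeps the long-run mean of every VIP count at $O((1+m)/\epsilon)$. The constant depends on the node degrees, the catalog size and the per-slot rates, but not on the number of nodes. The order $m/\epsilon$ is best possible in the worst case. The planning step of this algorithm is not computationally efficient. For memoryless laws we give a simpler rule that contains the original algorithm as a special case.

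We also show that the original algorithm with moving-average scaling can be unstable in a network that remains stabilizable with an arbitrarily small fraction of its link capacities.

**Keywords:** named data networking, forwarding, caching, interest suppression, throughput optimality

## 1. Introduction

In Named Data Networking (NDN) [2], a request names a piece of content and travels until it meets a copy. A node that is already waiting for the content suppresses further requests for it. The load that a node passes on is therefore a nonlinear function of the requests it has recently received.

The VIP framework [3] controls forwarding and caching through counters of virtual requests. Lai et al. [1] bring suppression into this framework by dividing the input of the counter for object $k$ at node $n$ by a constant $\theta_n^k\ge1$. They prove that a scaled backpressure algorithm, which we call SBP, is throughput optimal, with mean total count $O(1/\epsilon)$ at slack $\epsilon$. However, the delay reductions of 40–58% that they quote are obtained with $\theta_n^k$ equal to a moving average of the input. Their theorem does not cover this choice.

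Two difficulties arise once the scaling responds to the traffic. First, the cost of a transmission depends on what other links send to the same node, so links can no longer be scheduled separately. Second, a transmission changes the scaling in later slots. Switching between schedules then wastes capacity, while switching rarely builds up queues.

We resolve both difficulties for continuous scaling laws of memory at most $m$ (Definition 1), under independent i.i.d. arrivals with finitely many values. We characterize the stability region up to its boundary (Theorem 1). We then achieve every positive slack $\epsilon$ with mean count $O((1+m)/\epsilon)$ at each queue (Theorem 2). For $m=0$, a slot-by-slot rule suffices and recovers the guarantee proved in [1] (Theorem 3). Finally, we show that SBP with moving-average scaling is not throughput optimal (Theorem 4), and that the order $m/\epsilon$ cannot be improved (Theorem 5). As in [1], the guarantees are long-run statements about the virtual plane. The general algorithm solves local planning problems of exponential size.

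Backpressure is due to Tassiulas and Ephremides [4]. Other VIP algorithms add biases to the weights [5] or several cache tiers [6], and keep the counter inputs linear. Queues coupled to a controlled state are commonly handled by applying max-weight once per frame [7, 8]. In our model, that analysis needs frames of length of order $m/\epsilon$, and its backlog bound is the frame length divided by $\epsilon$. Theorem 2 improves the resulting order $m/\epsilon^2$ by a factor $1/\epsilon$.

Our main tool, Lemma 2, is an approachability statement in the sense of Blackwell [9]. The versions for controlled Markov chains that we know [10, 11] assume a recurrent state or a finite state space, and we assume neither. The proof uses Macbeath's symmetrization [12] and John's ellipsoid [13]. Comparing variance with the drift available in the same direction is also central to [14]. The idea of running backpressure on auxiliary counters and averaging its decisions comes from [15].

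## 2. Network Model

We use the network of [1]. It is a connected directed graph $(\mathcal N,\mathcal L)$ on $N$ nodes in which every link has a reverse link. Each node has at most $\Delta$ neighbors, and link $(a,b)$ has capacity $C_{ab}$. There are $K$ objects of size $D$. Object $k$ has a source $src(k)$ and a set $\mathcal L^k$ of permitted links.

Let $\mu_{ab}^k(t)\ge0$ be the VIP rate allocated to object $k$ on link $(a,b)$ in slot $t$. Let $s_n^k(t)\in\{0,1\}$ indicate whether node $n$, whose cache has size $L_n$, caches $k$. Since data returns on the reverse link, the constraints are

$$\sum_k\mu_{ab}^k(t)\le \frac{C_{ba}}D,\qquad \mu_{ab}^k(t)=0\ \text{ for }(a,b)\notin\mathcal L^k,\qquad \sum_k s_n^k(t)\le \frac{L_n}D. \tag{1}$$

A cached object removes up to $r_n$ VIPs per slot.

The exogenous arrivals $A_n^k(t)$ are independent across $(n,k)$ and i.i.d. over time. Each takes finitely many values in $[0,A_{n,\max}^k]$, not necessarily integers. A *policy* chooses the actions of slot $t$ from the arrivals of earlier slots. It may be randomized and centralized. We write

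$$c=\max_{n,k}\Big(A_{n,\max}^k+\sum_a C_{na}/D+r_n\Big),\qquad d=K(\Delta+1).$$

## 3. VIP Framework with Adaptive Scaling

There is a queue for each pair in $\mathcal I=\{(n,k):n\ne src(k)\}$. Its input in slot $t$ is

$$u_n^k(t)=A_n^k(t)+\sum_a\mu_{an}^k(t)\in[0,c].$$

**Definition 1.** A *scaling law* assigns to each finite input sequence $\mathbf u$ the total amount $\Phi(\mathbf u)$ admitted to the queue. It is continuous on sequences of each length and vanishes on the empty sequence. Appending an input $u$ increases it by an amount in $[0,u]$. The law has *memory at most $m$* if, for every concatenation $\mathbf u\mathbf u'$,

$$|\Phi(\mathbf u\mathbf u')-\Phi(\mathbf u)-\Phi(\mathbf u')|\le m. \tag{2}$$

Each queue has its own law, of memory at most $m$. Let $F_n^k(t)$ be the increment of that law in slot $t$. The counts start at $V_n^k(1)=0$ and obey

$$V_n^k(t+1)=\Big(\Big(V_n^k(t)-\sum_b\mu_{nb}^k(t)\Big)^++F_n^k(t)-r_ns_n^k(t)\Big)^+. \tag{3}$$

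Counts at sources are zero. As in the formulas of [1], inputs are expressed through allocated rates. A policy may restrict its allocations to what the senders hold. If it allocates more, the difference counts as dummy VIPs. Our upper bounds remain valid with "$\le$" in (3).

Four examples illustrate the definition.

1. **Constant scaling.** The model of [1] is $F(t)=u(t)/\theta$, with $m=0$.

2. **Collapse within a slot.** The law $F(t)=\min\{u(t),1\}$ has $m=0$.

3. **Moving average.** For $\beta\in(0,1]$ and $z(0)=0$, let
$$z(t)=(1-\beta)z(t-1)+\beta u(t),\quad \theta(t)=\max\{1,z(t)\},\quad F(t)=\frac{u(t)}{\theta(t)}. \tag{4}$$
This is the rule simulated in [1], truncated to meet the requirement $\theta\ge1$. A prefix changes $z$ by at most $c(1-\beta)^t$ after $t$ further slots. The change in $F$ is at most $u/\max\{1,\beta u\}^2\le1/\beta$ times as large. Hence we may take $m=c(1-\beta)/\beta^2$.

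4. **Collapse within a window.** Admit as much as possible, subject to at most one VIP in any $\tau_0$ consecutive slots. The admitted total satisfies $O(t)=\min\{O(t-1)+u(t),\,O(t-\tau_0)+1\}$. This recursion is monotone and commutes with adding constants. After subtracting its own total, a prefix changes the initial values by at most one. Hence we may take $m=1$.

A queue is *stable* if

$$\lim_{\xi\to\infty}\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\Pr[V_n^k(\tau)>\xi]=0.$$

To describe when all queues can be made stable, we let each node control its cache and its *incoming* links. The *effect* of node $n$ in slot $t$ is the vector $y_n(t)\in\mathbb R^{\mathcal I}$ with entries

$$F_n^k(t)-r_ns_n^k(t)\ \text{ at }(n,k),\qquad -\mu_{an}^k(t)\ \text{ at }(a,k)\text{ for each neighbor }a,$$

and zeros elsewhere. It involves at most $d$ coordinates. Each coordinate stays in a fixed interval of length at most $c$ that contains zero, and each queue is affected by at most $\Delta+1$ nodes.

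A *rule* for node $n$ chooses that node's actions, subject to (1), from its own earlier exogenous arrivals and private randomness. Let $\mathcal Y_n(T)$ be the set of vectors $\frac1T\mathbb E\sum_{t\le T}y_n(t)$ attained by $T$-slot rules from an empty history. Deterministic rules form a compact set on which this mean is continuous. Thus $\mathcal Y_n(T)$ is compact and convex. Let $\operatorname{dist}$ denote Hausdorff distance in the maximum norm.

**Lemma 1.** *There is a compact convex set $\mathcal Y_n$ with $\operatorname{dist}(\mathcal Y_n(T),\mathcal Y_n)\le m/T$ for all $T$.*

Define the *slack* by

$$\epsilon=\max\Big\{e\in\mathbb R:\ \sum_ny_n\le-e\mathbf 1\text{ for some }y_n\in\mathcal Y_n\Big\}. \tag{5}$$

Define $\epsilon(T)$ in the same way from the sets $\mathcal Y_n(T)$. Lemma 1 gives

$$|\epsilon(T)-\epsilon|\le(\Delta+1)m/T. \tag{6}$$

**Theorem 1 (Stability Region).** *Assume the model of Section 2, with scaling laws of memory at most $m$. If $\epsilon<0$, no policy makes all queues stable. If $\epsilon>0$, some policy does.*

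*Proof.* Lemma 1 and Theorem 1 are proved in Appendix A. ∎

In general, the slack depends on the arrival distributions and not only on their means. For constant scaling, $\mathcal Y_n=\mathcal Y_n(1)$, and the condition $\epsilon\ge0$ describes the region $\Lambda$ of [1]. Margins $\epsilon_n^k$ in the unscaled arrival rates then give $\epsilon\ge\min\epsilon_n^k/\theta_n^k$.

## 4. Throughput Optimal VIP Control

The central fact is that a node can follow any feasible mean effect with an error of the same order as a random walk, even though changing schedules is costly. Put

$$\kappa=\begin{cases}c^2,&m=0,\\ 10^7\,d^{5/2}\,c\,(c+m),&m>0.\end{cases}$$

**Lemma 2 (Tracking).** *Let $H\ge1$ and $y^*\in\mathcal Y_n(H)$. After any history, node $n$ has a rule for the next $H$ slots such that, in every coordinate $i$,*

$$\mathbb E\max_{t\le H}\Big|\sum_{\tau=1}^t\big(y_{n,i}(\tau)-y_i^*\big)\Big|^2\le\kappa H.$$

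The rule is constructed in Appendix B. The algorithm below finds compatible targets and follows them. Let

$$\Gamma=(\Delta+1)^2\kappa,\qquad e_H=12\sqrt{\Gamma/H}.$$

**Algorithm 1 (Planned Forwarding and Caching).** Stage $j$ consists of slots $2^j,\dots,2^{j+1}-1$. Its plan is prepared during stage $j-1$.

**Estimation.** Each node forms the empirical distribution of each of its arrival streams, using the slots before stage $j-1$. Hats denote quantities computed under the product of these distributions.

**Negotiation.** For each $H\in\{1,4,16,\dots\}$ with $H\le j$, the nodes run $j$ rounds on auxiliary counters $Q\in\mathbb R_+^{\mathcal I}$, starting from zero. In a round, each node picks $y_n\in\widehat{\mathcal Y}_n(H)$ minimizing $Q\cdot y_n$, and

$$Q\leftarrow\Big(Q+\sum_ny_n+2e_H\mathbf 1\Big)^+. \tag{7}$$

The value $H$ *passes* if finally $Q\le je_H\mathbf 1$. The nodes find the smallest passing $H$ by flooding. The target $y_n^*$ is the average of node $n$'s $j$ choices for this $H$.

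**Forwarding and caching.** The stage is divided into epochs of $H$ slots. In each epoch, node $n$ runs the rule of Lemma 2 for $y_n^*$, computed under the empirical distributions. If no plan is ready, the nodes idle for the stage. A node that sees an arrival value of empirical probability zero idles for the rest of the epoch.

Each node needs its own scaling laws, its local capacities, and the common bounds $c$, $m$, $K$ and $\Delta$. The rounds (7) involve only neighbors. The only information flooded is one bit per candidate $H$ in each stage.

**Theorem 2 (Throughput Optimality).** *Assume the model of Section 2, with scaling laws of memory at most $m$. If $\epsilon>0$, then under Algorithm 1 every queue $(n,k)$ satisfies*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbb E[V_n^k(\tau)]\le\frac{1200\,(\Delta+1)^2\,\kappa}{\epsilon}. \tag{8}$$

*Proof.* See Appendix B. ∎

The bound applies to each queue separately and does not involve $N$. We have not optimized its constants or its dependence on $d$.

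Planning is unnecessary when $m=0$. In that case $F_n^k(t)=\phi_n^k(u_n^k(t))$ for a function $\phi_n^k$.

**Algorithm 2 (Memoryless Laws).** The nodes idle in slot 1. In slot $t\ge2$, let $\hat\phi_n^k(x)$ be the average of $\phi_n^k(A_n^k(\tau)+x)$ over $\tau<t$. Subject to (1), node $n$ chooses its incoming rates to maximize

$$\sum_{a,k}V_a^k(t)\mu_{an}^k-\sum_kV_n^k(t)\,\hat\phi_n^k\Big(\sum_a\mu_{an}^k\Big). \tag{9}$$

It fills its cache with the objects of largest count.

**Theorem 3 (Memoryless Laws).** *Assume the model of Section 2, with $m=0$ and $\epsilon>0$. Let $B_0$ be the largest possible value of $\frac12\sum_{(n,k)\in\mathcal I}[(\sum_b\mu_{nb}^k+r_ns_n^k)^2+(F_n^k)^2]$ in a slot. Under Algorithm 2,*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{n,k}\mathbb E[V_n^k(\tau)]\le\frac{B_0}{\epsilon}.$$

*Proof.* See Appendix C. ∎

For constant scaling, (9) separates over links, and Algorithm 2 is SBP up to ties. Theorem 3 then recovers the bound of [1], with the slack measured after scaling as in the final drift inequality of its proof.

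For concave laws, (9) is convex in the rates. Some maximizer therefore gives each link entirely to one object or leaves it idle. Dynamic programming over the objects and the subsets of incoming links finds it with $O(3^\Delta K)$ evaluations.

## 5. Analytical Evaluation

We first examine SBP under the moving average (4). On link $(a,b)$, it serves at full rate an object of largest positive weight $V_a^k(t)-V_b^k(t)/\theta_b^k(t-1)$. Here $\theta_b^k(t-1)$ is the latest value available when the decision is made.

**Theorem 4 (Failure of SBP).** *For all $\beta,\delta\in(0,1]$, there is a network with one object, constant arrivals and law (4) at every queue, with the following properties. Under SBP, the counts grow linearly from the empty state. Yet the slack is positive even after all link capacities are multiplied by $\delta$.*

*Proof.* See Appendix D. ∎

In this example, a lightly used node has scaling factor one and so appears expensive. SBP never sends it the synchronized traffic that would make it cheap. Algorithm 1 stabilizes the same network.

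The next result shows that (8) has the right order in both $m$ and $\epsilon$.

**Theorem 5 (Lower Bound).** *For every integer $m\ge1$ and every $\epsilon\in(0,1/200]$, there is a three-node network with $K=2$, $c\le2$, constant arrivals, memory at most $m$ and slack $\epsilon$, in which every policy satisfies*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{n,k}\mathbb E[V_n^k(\tau)]\ge\frac{m}{100\,\epsilon}.$$

*Proof.* See Appendix E. ∎

## 6. Conclusion

Throughput optimality with mean counts of order $1/\epsilon$ does not require constant scaling. Under the arrival assumptions of Section 2, it holds for all continuous scaling laws of bounded memory, and the worst-case cost of memory is linear. It does require a different algorithm, since SBP can fail under moving-average scaling. Efficient planning for particular laws with memory, and guarantees in the actual plane, are left open.

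## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Drop the index $n$, and consider an $(S+T)$-slot rule. Conditional on the first $S$ slots, what remains is a $T$-slot rule. By (2), its total effect differs by at most $m$ per coordinate from the effect it would have from an empty history. Conversely, any $S$-slot rule can be followed by any $T$-slot rule. Therefore

$$\operatorname{dist}\big((S+T)\mathcal Y(S+T),\ S\mathcal Y(S)+T\mathcal Y(T)\big)\le m.$$

Induction and convexity give $\operatorname{dist}(\mathcal Y(ST),\mathcal Y(T))\le m/T$. Hence $\operatorname{dist}(\mathcal Y(S),\mathcal Y(T))\le m/S+m/T$. The sets form a Cauchy sequence, and letting $S\to\infty$ proves the lemma. ∎

**Proof of Theorem 1.** We first show that a stable queue satisfies

$$\mathbb EV(t)=o(t). \tag{10}$$

A count rises by at most $c$ per slot. If $\mathbb EV(t)\ge\delta t$, then $V(t)\ge\delta t/2$ with probability at least $\delta/(2c)$. On that event, the count is at least $\delta t/4$ in the preceding $\lfloor\delta t/(4c)\rfloor$ slots. If this holds for infinitely many $t$, the upper limit in the definition of stability is at least $\delta^2/(8c^2)$ for every $\xi$. This proves (10).

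Now take any policy. By (3),

$$V(T+1)\ge\sum_{t\le T}\sum_ny_n(t). \tag{11}$$

Condition on the policy's randomness and on all arrivals at nodes other than $n$. The actions of node $n$ then form a deterministic rule, and its own arrivals keep their distribution. Averaging shows that $\frac1T\mathbb E\sum_{t\le T}y_n(t)\in\mathcal Y_n(T)$.

Consequently $\max_i\mathbb EV_i(T+1)\ge-T\epsilon(T)$. If $\epsilon<0$, this and (6) contradict (10) for some queue. If $\epsilon>0$, stability follows from Theorem 2 and Markov's inequality. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2

### Proof of Lemma 2

If $m=0$, then $\mathcal Y_n(H)=\mathcal Y_n(1)$. Repeat independently a one-slot rule with mean $y^*$. Each coordinate has variance at most $c^2/4$ per slot, so Doob's inequality gives the claim.

Let $m>0$. We regard effects as vectors in $\mathbb R^d$ and write

$$\square=[-1,1]^d,\qquad \rho=c+3m,\qquad \mathcal C=\mathcal Y_n(H)-y^*,\qquad v(t)=y_n(t)-y^*.$$

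Then $0\in\mathcal C\subseteq c\square$ and $v(t)\in c\square$.

For $\tau\le H$, Lemma 1 gives $\operatorname{dist}(\tau\mathcal Y_n(\tau),\tau\mathcal Y_n(H))\le2m$. A history changes the total effect of a rule by at most a further $m$. Thus the following hold after any history.

- **(F1)** Under every rule, the conditional mean of the sum of the next $\tau$ vectors $v(t)$ lies in $\tau\mathcal C+3m\square$.
- **(F2)** Every point of $\tau\mathcal C$ is within $3m$ of this conditional mean for some rule.

**Step 1: Frames.** For $T\le H$, define

$$\mathcal D_T=T\mathcal C+\rho\square,\qquad \mathcal B_T=\mathcal D_T\cap(-\mathcal D_T).$$

We have $\rho\square\subseteq\mathcal B_T\subseteq(cT+\rho)\square$, and $\frac12\mathcal B_T\subseteq\mathcal B_{T/2}$ for even $T$.

Let $w\in\mathcal B_T$. By (F2), some $T$-slot rule has a sum $Y=\sum_{t\le T}v(t)$ with

$$\|\mathbb EY-w\|_\infty\le2\rho. \tag{12}$$

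We call this a *frame aimed at $w$*. Expectations concerning one frame are conditional on the past at its start.

John's theorem [13] states that an origin-symmetric convex body $\mathcal B\subset\mathbb R^d$ contains a centered ellipsoid $\mathcal E$ with $\mathcal B\subseteq\sqrt d\,\mathcal E$. Apply it to $\mathcal B_T$. Let $q_1,\dots,q_d$ be orthonormal principal axes of the ellipsoid, with semi-axis lengths $\omega_1,\dots,\omega_d$. These depend on $T$, and they satisfy

$$\omega_pq_p\in\mathcal B_T,\qquad \max_{x\in\mathcal B_T}q_p\cdot x\le\sqrt d\,\omega_p,\qquad 0<\omega_p\le\sqrt d\,(cT+\rho). \tag{13}$$

**Step 2: A frame fluctuates little in directions that are hard to correct.** We claim that every frame aimed at a point of $\mathcal B_T$ satisfies

$$\mathbb E(q_p\cdot Y)^2\le13\,cdT\omega_p. \tag{14}$$

Let $Z_t$ be the conditional mean of $\sum_{\tau=t+1}^Tv(\tau)$ given the first $t$ slots. By (F1), $Z_t\in\mathcal D_T$ and $\mathbb E\sum_{\tau\le t}v(\tau)\in\mathcal D_T$. By (12), $-\mathbb EY\in3\mathcal D_T$. Hence

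$$-\mathbb EZ_t=\mathbb E\sum_{\tau\le t}v(\tau)-\mathbb EY\in4\mathcal D_T.$$

The set $\mathcal D_T$ is convex and contains zero. So for any random variable $\sigma\in[-1,1]$,

$$\mathbb E[\sigma Z_t]=\mathbb E[(1+\sigma)Z_t]-\mathbb EZ_t\in6\mathcal D_T.$$

The same holds for $-\sigma$, and therefore $\mathbb E[\sigma Z_t]\in6\mathcal B_T$. Also $\mathbb E[\sigma v(t)]\in c\square\subseteq\mathcal B_T$.

Take $\sigma_t=q_p\cdot v(t)/(c\sqrt d)\in[-1,1]$. Expanding the square gives

$$\mathbb E(q_p\cdot Y)^2=c\sqrt d\sum_{t\le T}q_p\cdot\mathbb E\big[\sigma_t\,(v(t)+2Z_t)\big].$$

Each expectation on the right lies in $13\mathcal B_T$. Now (13) proves (14).

**Step 3: Correcting errors with shorter frames.** Set

$$\Xi=\sqrt{\rho c\,d^{5/2}H},\qquad T^\circ=\frac{\Xi}{c\,d^{5/2}},\qquad T_0=\lceil\rho/c\rceil\le\frac{2\rho}c.$$

If $T^\circ<T_0$, then $cH<2\Xi$ and every rule satisfies the lemma. Otherwise $T^\circ\le H$, because $\rho/c\le T^\circ$ and $(T^\circ)^2\le(\rho/c)H$.

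Put $T_\ell=2^\ell T_0$ and $\Theta_\ell=78\,cd^2T_\ell$. Choose $\ell_*$ so that $T_*=T_{\ell_*}\in(T^\circ/2,T^\circ]$. Each level $1\le\ell\le\ell_*$ keeps numbers $x_{\ell1},\dots,x_{\ell d}$, initially zero. In the following procedure, $q_p$ and $\omega_p$ refer to $\mathcal B_{T_\ell}$.

> **Run$(\ell,w)$.**
> 1. Execute a frame of length $T_\ell$ aimed at $w$, and let $\zeta=Y-\mathbb EY$. If $\ell=0$, return.
> 2. Add $q_p\cdot\zeta$ to $x_{\ell p}$ for every $p$.
> 3. For each $p$ with $|x_{\ell p}|\ge\Theta_\ell$, let $\nu=\lceil2|x_{\ell p}|/\omega_p\rceil$. Call Run$(\ell-1,-x_{\ell p}q_p/\nu)$ exactly $\nu$ times, and then reset $x_{\ell p}$ to zero.

The aims in line 3 lie in $\frac12\mathcal B_{T_\ell}\subseteq\mathcal B_{T_{\ell-1}}$, so the calls are valid. Since $\|\zeta\|_\infty\le cT_\ell$, we always have $|x_{\ell p}|\le2\Theta_\ell$.

Call Run$(\ell_*,0)$ exactly $\lceil H/T_*\rceil$ times. This takes at least $H$ slots and at most a deterministic finite number. For the analysis, let it run to its end. Let $M_\ell$ be the number of frames at level $\ell$, and let $M=\sum_\ell M_\ell$.

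**Step 4: The expected error.** At any time, and for $\ell\ge1$, let $P_\ell$ be the sum of $\zeta$ over finished level-$\ell$ frames, plus the sum of the aims of finished level-$(\ell-1)$ frames. Its component along $q_p$ lies between $0$ and $x_{\ell p}$. Hence $\|P_\ell\|_\infty\le2\sqrt d\,\Theta_\ell$.

The running sum $R(t)=\sum_{\tau\le t}v(\tau)$ consists of four parts:

- the sum $\sum_\ell P_\ell$;
- the errors (12), at most $2\rho$ per frame;
- the vectors $\zeta$ of level 0, at most $cT_0\le2\rho$ each;
- one unfinished frame, contributing at most $cT_*$.

Therefore

$$\max_t\|R(t)\|_\infty\le313\,c\,d^{5/2}T_*+4\rho M. \tag{15}$$

It remains to bound $\mathbb EM$. By (13), $\omega_p\le\Theta_\ell$. So a reset of value $x$ causes at most $3|x|/\omega_p\le3x^2/(\omega_p\Theta_\ell)$ frames at level $\ell-1$.

Consider $x_{\ell p}^2$ plus the sum of the squares of the values of $x_{\ell p}$ already reset. A reset leaves this quantity unchanged. A level-$\ell$ frame changes it by $2x_{\ell p}\,q_p\cdot\zeta+(q_p\cdot\zeta)^2$. By (14), this has conditional mean at most $13cdT_\ell\omega_p$. Summing over frames and over $p$ gives

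$$\mathbb EM_{\ell-1}\le\frac{39\,cd^2T_\ell}{\Theta_\ell}\,\mathbb EM_\ell=\tfrac12\,\mathbb EM_\ell.$$

Thus $\mathbb EM\le2\lceil H/T_*\rceil\le8H/T^\circ$. Since $\rho H/T^\circ=\Xi$, inequality (15) yields

$$\mathbb E\max_{t\le H}\|R(t)\|_\infty\le345\,\Xi. \tag{16}$$

**Step 5: The second moment.** Restart the construction whenever the sum of the vectors $v(t)$ since the last start exceeds $690\,\Xi$ in maximum norm. Stop after $H$ slots in total.

Inequality (16) holds after any history, so each attempt is interrupted with conditional probability at most $1/2$. The number $M'$ of attempts therefore has $\mathbb E(M')^2\le6$. Each attempt contributes at most $690\,\Xi+c\le691\,\Xi$. Hence

$$\mathbb E\max_{t\le H}\|R(t)\|_\infty^2\le6\cdot691^2\,\rho c\,d^{5/2}H\le\kappa H.\qquad∎$$

### Proof of Theorem 2

**Step 1: Negotiation succeeds.** Let $H^*$ be the least power of four with $e^*:=e_{H^*}\le\epsilon/4$. Since $\epsilon\le(\Delta+1)c<e_1$, we have $H^*>1$, and so $e^*>\epsilon/8$. Since $\kappa\ge cm$,

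$$e^*H^*=144\,\Gamma/e^*\ge(\Delta+1)m.$$

By (6), $\epsilon(H^*)\ge3e^*$.

Choose $\eta>0$ so small that the following hold whenever all empirical probabilities are within a factor $1\pm\eta$ of the true ones.

- **(a)** $\hat\epsilon(H^*)\ge2e^*$.
- **(b)** At each node, every arrival pattern of at most $H^*$ slots has true probability at most twice its empirical probability.

Such an $\eta$ exists because there are finitely many patterns and the effects are bounded. Call stage $j$ *good* if its estimates are this accurate and $j\ge j_0$, where $j_0$ is a sufficiently large constant. By Hoeffding's inequality, stage $j$ fails to be good with probability $O(\exp(-\eta'2^j))$ for some $\eta'>0$. In this proof, constants in $O(\cdot)$ may depend on the instance.

Consider the rounds (7) for $H^*$ in a good stage. By (a) and the minimizing choices, $Q\cdot(\sum_ny_n+2e^*\mathbf 1)\le0$ in every round. Thus $\|Q\|_2^2=O(j)$ at the end. For $j_0$ large enough, $H^*$ is a candidate, it passes, and the messages are exchanged in time.

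The selected value therefore satisfies $H\le H^*$ and $e_H\ge e^*$. Summing (7) for this $H$, and using that it passes, gives

$$\sum_ny_n^*\le-e_H\mathbf 1. \tag{17}$$

**Step 2: Drift over an epoch.** Fix a queue $i$, and let $x(t)=\sum_ny_{n,i}(t)$. From (3), $V_i(t+1)\le\max\{V_i(t)+x(t),c\}$. Hence $V_i(t)\le c+W(t)$, where

$$W(1)=0,\qquad W(t+1)=(W(t)+x(t))^+.$$

Take an epoch of a good stage, and condition on the past at its start. Let $U$ be twice the largest absolute partial sum of $x(t)-\sum_ny_{n,i}^*$ in the epoch, and let $\gamma=e_HH=12\sqrt{\Gamma H}$. Lemma 2, property (b) and Minkowski's inequality give

$$\mathbb EU^2\le8\Gamma H,\qquad \mathbb EU\le\gamma/4\le36\,\Gamma/e^*.$$

Let $W$ and $W'$ be the values of $W(t)$ at the two ends of the epoch. By (17), $W(t)\le W+U$ throughout the epoch, and $W'\le(W-\gamma)^++U$. Squaring the last inequality gives

$$\mathbb E[(W')^2]-W^2\le\gamma^2+\mathbb EU^2+2W(\mathbb EU-\gamma)\le H\Big(152\,\Gamma-\tfrac32e^*W\Big). \tag{18}$$

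**Step 3: Summation.** If stage $j$ is not good, it changes $W(t)^2$ by $O(4^j)$ and contributes $O(4^j)$ to $\sum_tW(t)$. The expected contribution of all such stages is finite.

Sum (18) over the good epochs that start by slot $t$. Whether such an epoch starts in a given slot is determined by the past, so we may take expectations and telescope:

$$\tfrac32e^*\,\mathbb E\sum_{\text{epochs}}HW\le152\,\Gamma t+O(1).$$

Adding the within-epoch term $U$ and the constant $c$, we obtain

$$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\mathbb EV_i(\tau)\le c+\frac{102\,\Gamma}{e^*}+\frac{36\,\Gamma}{e^*}\le c+\frac{1104\,\Gamma}{\epsilon}.$$

Finally, $c\le\Gamma/\epsilon$, which proves (8). ∎

## Appendix C: Proof of Theorem 3

This is the standard quadratic drift argument [4], with an estimation error. Let $\eta_t$ be the largest value of $|\hat\phi_n^k(x)-\mathbb E\phi_n^k(A_n^k+x)|$ in slot $t$, over all queues and feasible $x$.

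Algorithm 2 minimizes the empirical mean of $V(t)\cdot y_n(t)$ at each node. Compare it with one-slot rules attaining (5), which exist because $\mathcal Y_n=\mathcal Y_n(1)$. Conditional on the past,

$$V(t)\cdot\mathbb E\sum_ny_n(t)\le-(\epsilon-2\eta_t)\|V(t)\|_1.$$

By (3), $V_n^k(t+1)\le(V_n^k(t)-\sum_b\mu_{nb}^k(t)-r_ns_n^k(t))^++F_n^k(t)$. Squaring and summing gives

$$\tfrac12\mathbb E\|V(t+1)\|_2^2-\tfrac12\mathbb E\|V(t)\|_2^2\le B_0-\mathbb E\big[(\epsilon-2\eta_t)\|V(t)\|_1\big].$$

Fix $\eta\in(0,\epsilon/2)$. The arrivals have finitely many values, so $\Pr[\eta_t>\eta]$ decays exponentially in $t$. Also $\eta_t\le c$ and $\|V(t)\|_1=O(t)$, so these events contribute a finite total. Summing over $t$ bounds the long-run mean by $B_0/(\epsilon-2\eta)$. Let $\eta\to0$. ∎

## Appendix D: Proof of Theorem 4

Let $\alpha=\delta/12$ and $J=\lceil16/(\alpha\beta)^2\rceil$. The nodes are senders $a_1,\dots,a_J$, a relay $b$, a gateway $g$ and the source. There are no caches. Each sender receives $\alpha/2$ exogenous VIPs per slot, and the gateway receives $\alpha$. The permitted links are as follows.

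| Link | $(a_j,b)$ | $(b,g)$ | $(g,src)$ | $(a_j,g)$ |
|---|---|---|---|---|
| VIP capacity | $\alpha/4$ | $1/4$ | $1/4$ | $1/\delta$ |

We claim that SBP sends nothing in slot 1, uses $(a_j,b)$ and $(g,src)$ from slot 2 on, uses $(b,g)$ from slot 3 on, and never uses $(a_j,g)$. Suppose that this holds before slot $t\ge2$.

The senders and the gateway have had inputs below one, so their scaling factors equal one. Their counts are

$$V_{a_j}(t)=\frac{t\alpha}4,\qquad V_g(t)=\begin{cases}\alpha,&t=2,3,\\ \frac14+(t-3)\alpha,&t\ge4.\end{cases}$$

The relay has $V_b(2)=0$, and its input is $J\alpha/4$ from slot 2 on. From then on, its scaling factor is at least $\beta J\alpha/4\ge4/(\alpha\beta)$, and it admits between $1$ and $1/\beta$ per slot. For $t\ge3$, therefore,

$$1+\tfrac34(t-3)\le V_b(t)\le(t-2)/\beta.$$

These formulas give $V_b(t)/\theta_b(t-1)<V_{a_j}(t)<V_g(t)$. They also show that $V_b(t)>V_g(t)$ exactly when $t\ge3$. The claim follows by induction, and all counts grow linearly. No dummy VIP enters any queue on this trajectory.

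Now multiply all capacities by $\delta$. The links $(a_j,g)$ then carry $1$, and the links $(b,g)$ and $(g,src)$ carry $3\alpha$. Over $T$ slots, let the gateway use all its incoming links in the first $\lfloor\alpha T\rfloor$ slots and none afterwards. Leave the links $(a_j,b)$ idle, and use $(g,src)$ throughout.

During the burst, the gateway's input is a constant larger than one, so the amount admitted per slot tends to one. Afterwards it admits at most $\alpha$ per slot. As $T\to\infty$, the mean net inputs are $-\alpha/2$ at each sender, $-3\alpha^2$ at the relay, and at most $2\alpha-3\alpha$ at the gateway. The slack is positive. ∎

## Appendix E: Proof of Theorem 5

Take the path $a\to b\to src$, with two objects and no caches. Each object arrives at $a$ at constant rate $1/2-\epsilon$, without scaling. The two links carry $1$ and $2\epsilon$ VIPs per slot. Their reverse links have the same capacities and are not permitted. At $b$, both objects use the law

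$$F(t)=u(t)\Big(1-\min_{t-m\le\tau\le t}u(\tau)\Big)^+,$$

where $u(\tau)=0$ for $\tau\le0$. Inputs at $b$ never exceed one. On larger inputs, extend the law by truncating them at one. A prefix affects only the next $m$ outputs, each by at most one, so the memory is at most $m$.

If the objects take turns on $(a,b)$ in long bursts, the mean amount admitted at $b$ tends to zero. So the slack is at least $\epsilon$. The capacity of $(a,b)$ shows that it is no larger.

Consider a policy with finite long-run mean count, since otherwise there is nothing to prove. Write $u^k$ and $F^k$ for the quantities at $b$, and define the *loss* in a slot as

$$(1-u^1-u^2)+3(F^1+F^2)\ge0.$$

By (10) and (11), each of the two bracketed terms has long-run mean at most $2\epsilon$. The long-run mean loss is thus at most $8\epsilon$.

Call slot $t$ *$k$-steady* if $u^k\ge2/3$ throughout $[t-m,t]$. In a slot that is not $k$-steady, $u^k\le3F^k$. So a slot that is steady for neither object has loss at least one. Since $u^1+u^2\le1$, at least $m$ such slots lie between any 1-steady slot and any 2-steady slot.

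Let $T=\lfloor m/(16\epsilon)\rfloor$. A window of $T$ slots with total loss below $m$ contains no $k$-steady slot for some $k$. Less than $m$ of that object leaves $a$ during the window. At its end, therefore,

$$V_a^k\ge(1/2-\epsilon)T-m\ge\frac{m}{50\,\epsilon},$$

where we used $\epsilon\le1/200$.

By Markov's inequality, the expected long-run fraction of windows with loss at least $m$ is at most $8\epsilon T/m\le1/2$. Averaging over the end slots of all windows proves the theorem. ∎

## References

[1] F. Lai, F. Qiu, W. Bian, Y. Cui and E. Yeh. Scaled VIP algorithms for joint dynamic forwarding and caching in named data networks. arXiv:1608.04198, 2016.

[2] V. Jacobson et al. Networking named content. *Proc. ACM CoNEXT*, 2009.

[3] E. Yeh, T. Ho, Y. Cui, M. Burd, R. Liu and D. Leong. VIP: A framework for joint dynamic forwarding and caching in named data networks. *Proc. ACM ICN*, 2014.

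[4] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.

[5] Y. Cui, F. Lai, E. Yeh and R. Liu. Enhanced VIP algorithms for forwarding, caching, and congestion control in named data networks. arXiv:1607.03270, 2016.

[6] F. V. Mutlu and E. Yeh. Cost-aware joint caching and forwarding in networks with heterogeneous cache resources. arXiv:2310.07243, 2023.

[7] G. D. Celik, L. B. Le and E. Modiano. Dynamic server allocation over time-varying channels with switchover delay. *IEEE Trans. Information Theory* 58, 2012.

[8] M. J. Neely and S. Supittayapornpong. Dynamic Markov decision policies for delay constrained wireless scheduling. *IEEE Trans. Automatic Control* 58, 2013.

[9] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

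[10] N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automatic Control* 38, 1993.

[11] W. C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *Proc. NeurIPS*, 2019.

[12] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 1952.

[13] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[14] H. Liang, C. Tang and Y. Xu. Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds. arXiv:2606.18218, 2026.

[15] E. Athanasopoulou, L. Bui, T. Ji, R. Srikant and A. Stolyar. Backpressure-based packet-by-packet adaptive routing in communication networks. arXiv:1005.4984, 2010.
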